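# Estimation of qubit pure states with individual measurements in a fixed number of rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individual measurements on $N$ copies of an isotropically distributed qubit pure state are known to reach the optimal collective fidelity $(N+1)/(N+2)$ up to $o(1/N)$. We find the exact order of the remainder for every fixed number $r\ge2$ of measurement rounds. Each copy is measured once, the sizes of the rounds are chosen in advance, and classical communication takes place only between rounds. The smallest gap to the collective fidelity is of order $N^{-7/3}(\ln N)^{2/3}$ for two rounds and $N^{-14/5}(\ln N)^{3/5}$ for three. For $r\ge4$ it is of order $N^{-3}\ln^{(r-3)}N$, where $\ln^{(k)}$ is the $k$-fold iterated logarithm. The lower bounds hold for arbitrary single-copy measurements, and von Neumann measurements attain these orders.

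## I. Introduction

A finite sample determines a quantum state only approximately, and the accuracy depends on which measurements are allowed. For $N$ copies of a completely unknown qubit pure state, Massar and Popescu [1] showed that the best average fidelity is $(N+1)/(N+2)$. It is attained by a collective measurement, which acts jointly on all the copies. Individual, or local, measurements are much easier to perform, so one would like to know how much they lose.

At leading order they lose nothing. Gill and Massar [2] and Bagan, Baig and Muñoz-Tapia [3] obtained the fidelity $1-1/N+o(1/N)$ by measuring a small part of the sample and orienting the remaining measurements according to the result. Bagan, Monras and Muñoz-Tapia [4] showed that measurements along random axes reach the same value without classical communication; see also Hayashi [5] for arbitrary dimension. Recent work treats adaptive measurements with few outcomes [6] and fixed measurements built from designs [7].

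The coefficient of $1/N$ therefore does not show what communication is worth. Here we sharpen the result of [4] by determining the order of the whole gap between local and collective fidelities as a function of the number of rounds.

The unknown state is a uniformly distributed unit vector $\psi\in\mathbb C^2$, and $\int$ with no measure indicated denotes the average over $\psi$. A measurement gives an outcome $\chi$ with probability $p_\chi(\psi)$, after which we guess a unit vector $m=m(\chi)$. The fidelity and the gap are
$$
F=\sum_\chi\int|\langle\psi|m\rangle|^2\,p_\chi(\psi),\qquad g=\frac{N+1}{N+2}-F .
$$
For continuous outcomes, $\sum_\chi$ is an integral.

An *$r$-round scheme* fixes in advance positive integers $n_1,\dots,n_r$ with sum $N$. In round $j$, each of $n_j$ new copies is measured once with its own positive operator valued measure (POVM). These POVMs may depend on all outcomes of earlier rounds, but not on those of round $j$. The fixed schemes of [4] have $r=1$, and the one step adaptive scheme has $r=2$. Shared randomness does not help, because it can be frozen at a value that does not lower $F$. Let $g_r(N)$ be the infimum of $g$ over all $r$-round schemes and guesses.

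**Theorem.** *For each fixed $r\ge2$ there are constants $c,C>0$ such that, for all large $N$,*
$$
c\,\frac{\Gamma_r}{N^3}\le g_r(N)\le C\,\frac{\Gamma_r}{N^3},\qquad
\Gamma_r=\begin{cases}N^{2/3}(\ln N)^{2/3},&r=2,\\ N^{1/5}(\ln N)^{3/5},&r=3,\\ \ln^{(r-3)}N,&r\ge4.\end{cases}
$$
*The upper bounds are attained with von Neumann measurements. Any sequence of $r$-round schemes with gap $O(\Gamma_r/N^3)$ has*
$$
\begin{aligned}
r=2:&\quad n_1=\Theta\big(N^{2/3}(\ln N)^{-1/3}\big),\\
r=3:&\quad n_1=\Theta\big(N^{1/5}(\ln N)^{-2/5}\big),\quad n_2=\Theta\big(N^{9/10}(\ln N)^{-3/10}\big).
\end{aligned}\tag{1}
$$

The proof also gives $g_1(N)\ge c/N^2$. Thus the second, third and fourth rounds each improve the power of $N$. Every further round improves the gap by an unbounded factor, and no fixed number of rounds gives $O(N^{-3})$.

For the one step adaptive scheme, with a guess read off from frequencies, the numerics of [4] favored a first round of about $N^{1/2}$ copies. By (1), the exponent is $2/3$ once both the measurements and the guess are optimized. A preliminary sample of size $N^{2/3}$ also arises in [8], from a general upper bound on the risk. A hierarchy of rounds for a different task, state discrimination, is given in [9].

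Several of our tools are classical. We describe a likelihood by its zeros, following Majorana [10], and differentiate with the spin-weighted operators of Newman and Penrose [11]. The lower bounds use the integration by parts behind the van Trees inequality [12], with higher derivatives as in Bhattacharyya's bounds [13]. The link between second-order loss and the second derivative of the log-likelihood is familiar from Efron [14].

Section II recalls the collective bound in a form that gives the gap exactly. Section III specializes this formula to local measurements and describes our schemes. The lower bounds are proved in Sec. IV, and Sec. V contains the conclusions. Appendix A proves the upper bounds, and Appendix B proves a lemma needed for $r\ge4$.

Throughout, $N$ is large, $\nu_j=n_1+\dots+n_j$, and $\lesssim$ means inequality up to a constant that may depend on $r$.

## II. Collective measurements

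Refining a POVM cannot lower the best fidelity, so we take all POVM elements to have rank one. Then $p_\chi=|f_\chi|^2$, where $f_\chi$ is a homogeneous polynomial of degree $N$ in the components of $\psi$. Put $\psi^\perp=(-\bar\psi_2,\bar\psi_1)$ and expand in the basis given by the guess:
$$
\psi=\alpha_0m+\alpha_1m^\perp,\qquad f_\chi=\sum_{k=0}^Nf_{\chi,k}\,\alpha_0^{N-k}\alpha_1^k .
$$
Under the prior, $|\alpha_1|^2$ is uniform on $[0,1]$, and the relative phase of $\alpha_0,\alpha_1$ is uniform and independent of it. Hence the numbers
$$
\lambda_k=\frac{k!\,(N-k)!}{(N+1)!}\sum_\chi|f_{\chi,k}|^2
$$
add up to one. Writing $\mathbb E$ for the average over state and outcome, we have
$$
\mathbb E|\alpha_1|^2=\sum_k\lambda_k\frac{k+1}{N+2},\qquad
\mathbb E|\alpha_1|^4=\sum_k\lambda_k\frac{(k+1)(k+2)}{(N+2)(N+3)} .\tag{2}
$$
The first average is $1-F$. Therefore
$$
g=\frac{\sum_kk\lambda_k}{N+2}=\frac1{(N+1)(N+2)}\sum_\chi\int\Big|\frac{\partial f_\chi}{\partial\alpha_1}\Big|^2 .\tag{3}
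$$
This contains the bound $g\ge0$ of [1]. Equality requires all $N$ zeros of $f_\chi$ to lie at $m^\perp$, as they do for the covariant collective measurement.

The same expansion, made about an arbitrary point, shows that a homogeneous polynomial of degree $n$ satisfies
$$
\max_{\|\psi\|=1}|f(\psi)|^2\le(n+1)\int|f|^2 .\tag{4}
$$

## III. Local measurements

### A. The likelihood and the gap

A rank-one POVM on one qubit has the form $2|\varphi\rangle\langle\varphi|\,\mu(d\varphi)$. Here $\mu$ is a probability measure on pure states whose Bloch vectors have mean zero. A *record* is a list $\chi=(\varphi_1,\varphi_2,\dots)$ of outcomes, and $\sum_\chi$ now means integration against $\prod_i2\mu_i(d\varphi_i)$. Define
$$
x_i=|\langle\varphi_i|\psi\rangle|^2,\qquad z_i=\frac{\langle\varphi_i|\psi^\perp\rangle}{\langle\varphi_i|\psi\rangle},\qquad P_k=\sum_iz_i^k,\qquad S=P_1 .
$$
These functions are evaluated at $\psi$ unless another argument is shown. We have $p_\chi=\prod_ix_i$ and $|z_i|^2=(1-x_i)/x_i$. Outcome $i$ gives the likelihood a zero at $\varphi_i^\perp$.

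Given the state and the earlier rounds, the outcomes of a round are independent. Completeness of the POVM gives, with the same conditioning,
$$
\mathbb E z_i=0,\qquad \mathbb E|z_i|^2\le1 .\tag{5}
$$

For $u\in\mathbb C$ let $\psi_u=(\psi+u\psi^\perp)/\sqrt{1+|u|^2}$. Its distance from $\psi$ is $\arctan|u|$, where $d(\psi,\psi')=\arccos|\langle\psi|\psi'\rangle|$. Direct substitution gives
$$
z(\psi_u)=\frac{z-\bar u}{1+zu},\qquad x(\psi_u)=x\,\frac{|1+zu|^2}{1+|u|^2}.\tag{6}
$$
Let $\partial$ and $\bar\partial$ be the derivatives with respect to $u$ and $\bar u$ at $u=0$. They are invariant vector fields on $SU(2)$, so we can integrate by parts. By (6),
$$
\partial z=-z^2,\qquad\bar\partial z=-1,\qquad\partial x=xz,\qquad\partial^2x=0,\qquad\bar\partial\partial x=1-2x,\tag{7}
$$
together with the complex conjugate relations.

A function of $\psi$ that does not depend on its phase is a function on the Bloch sphere. The commutator $[\partial,\bar\partial]$ generates phase changes of $\psi$. For such a function $\beta$ it multiplies $\bar\partial^j\beta$ by $2j$, and so
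$$
\partial\bar\partial^3\beta=\bar\partial^2(\partial\bar\partial+6)\beta .\tag{8}
$$

It is convenient to use the scaled gap
$$
G=1+N^3g .
$$

**Lemma 1.** *Write $m^\perp=a\psi+b\psi^\perp$. For every local scheme and every guess,*
$$
\mathbb E|Na+bS|^2=(N+1)(N+2)\,g,\tag{9}
$$
$$
\mathbb E|S+(N+2)a\bar b|^2\lesssim G/N .\tag{10}
$$

*Proof.* Since $f_\chi=\prod_i\langle\varphi_i|\psi\rangle$, we have $\partial f_\chi/\partial\alpha_1=f_\chi\sum_i(a+bz_i)$. Thus (9) is (3).

Applying (7) with $\varphi=m^\perp$ gives
$$
a\bar b=\partial|a|^2,\qquad\partial(a\bar b)=0,\qquad\bar\partial(a\bar b)=1-2|a|^2 .
$$
As $p_\chi\bar S=\bar\partial p_\chi$, integration by parts yields $\mathbb E[\bar Sa\bar b]=2\,\mathbb E|a|^2-1$. We also have $\mathbb E|S|^2\le N$ by (5), $\mathbb E|a|^2=g+1/(N+2)$, and $|a\bar b|^2=|a|^2-|a|^4$. The left side of (10) is therefore at most
$$
2+(N+2)(N+6)g-(N+2)^2\,\mathbb E|a|^4 .
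$$
Since $|a|=|\alpha_1|$, Eq. (2) bounds this by $(N+2)(N+6)g+2/(N+3)$. ∎

### B. Adaptive schemes

The following picture motivates the schemes and is not used in the proofs. Since $\partial S=-P_2$ and $\partial^2S=2P_3$, Eq. (9) suggests that $G$ behaves like the mean of $|P_2|^2+|P_3|^2/N$, with each $|z_i|$ cut off at $\sqrt N$. A copy measured with no knowledge of the state is costly, because its zero may fall near $\psi$. If the measurement axis is orthogonal to the Bloch vector of a good estimate, $z_i^2$ hardly depends on the outcome, so $P_2$ can be steered. An analogous quantity appears in adaptive optical phase measurement [15]. An error $\delta$ in the estimate still leaves biases of order $\delta^2$ in $z_i^2$ and $\delta^3$ in $z_i^3$. The round sizes balance these costs.

Round $j$ of our schemes produces an estimate $m_j$. The first $s$ rounds are *random*, the next $r-1-s$ are *equatorial*, and the last is *correcting*.

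- For $r=2,3$ we take $s=1$ and the sizes in (1), with unit constants.
- For $r\ge4$ we take $s=r-3$ and $n_j=K\ln^{(r-2-j)}N$ for $j\le s$, with $K$ a large constant. We then take $n_{r-2}=\sqrt N$ and $n_{r-1}=N/2$.

These sizes are rounded up by $O(1)$ so that the equatorial ones are multiples of three and $n_r=5\ell$ for an integer $\ell$. In all cases $\ell\ge N/15$.

*Random rounds.* Each copy is measured along an independent random axis $\vec e$. In round 1 the axis is uniform, as in [4]. In round $j\ge2$ it is uniform on the band $|\vec e\cdot\vec m_{j-1}|\le1/2$, where arrows denote Bloch vectors. The mean Bloch vector of an outcome is $\mathbb E[\vec e\,\vec e^{\,T}]\,\vec\psi$, and this matrix has eigenvalues at least $1/12$. We obtain $\vec m_j$ by applying its inverse to the sample mean of the round and normalizing.

*Equatorial rounds.* For an angle $\theta$ and a tilt $0\le t\le1$, the *axis $(\theta,t)$* in round $j$ is the von Neumann measurement whose outcomes have
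$$
\zeta:=z(m_{j-1})=e^{i\theta}\xi,\qquad\xi^2=1+t\xi .
$$
The two roots $\xi$ are real with product $-1$, so the outcomes are orthogonal. In the state $m_{j-1}$ the first three moments of $\xi$ are $0$, $1$ and $t$.

A *triple* consists of three copies measured with a common tilt and angles $\theta$, $\theta+2\pi/3$, $\theta+4\pi/3$. By (6), in the state $(m_{j-1})_u$ the average of $\bar\zeta$ over a triple has mean $u/(1+|u|^2)$. This function maps $|u|\le1/2$ onto the disc of radius $2/5$ and has a Lipschitz inverse there.

An equatorial round consists of triples with $\theta=t=0$. We average $\bar\zeta$ over the round, take the nearest point of that disc, and invert to get $\hat u$. The new estimate is $m_j=(m_{j-1})_{\hat u}$.

*Correcting round.* Let $\mathcal R$ and $\mathcal E$ be the sets of copies in the random and equatorial rounds. Put
$$
\tilde P_k=\sum_{i\in\mathcal E}z_i(m_{r-1})^k .
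$$
For $r\le3$ put $Y=0$. For $r\ge4$ put
$$
Y=\sum_{i\in\mathcal R}y_i,\qquad y_i=z_i(m_{r-1})^2\,\mathbf 1\big[|z_i(m_{r-1})|^2\le\ell/2\big].
$$
Let $Q_2$ be the point of the disc $|Q|\le2\ell$ nearest to $-\tilde P_2-Y$. Let $Q_3$ be the point of the disc $|Q|\le\ell$ nearest to $-2\tilde P_3$. Choose $\theta_1,\theta_2,\theta$ and $t\le1/3$ so that
$$
\ell\,(e^{2i\theta_1}+e^{2i\theta_2})=Q_2,\qquad3\ell\,te^{3i\theta}=Q_3 .
$$
We measure $\ell$ copies along $(\theta_1,0)$, $\ell$ copies along $(\theta_2,0)$, and $\ell$ triples with parameters $(\theta,t)$. The estimate $m_r$ is computed from the triples as before.

*The guess.* We finish with a truncated version of Le Cam's one-step correction [16], which uses all the outcomes:
$$
m=(m_r)_{\bar A/N},\qquad A=\sum_{i=1}^N\hat z_i,\qquad\hat z_i=z_i(m_r)\,\mathbf 1\big[|z_i(m_r)|\le\sqrt N\big].\tag{11}
$$
Appendix A proves that these schemes have $G\lesssim\Gamma_r$.

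## IV. Local schemes in the asymptotic limit

We now fix an arbitrary $r$-round scheme and an arbitrary guess, and prove $G\gtrsim\Gamma_r$. Since $\Gamma_r\to\infty$, this is the lower bound of the Theorem.

### A. Inequalities that do not involve the guess

If $\chi$ is a record of the first $j$ rounds, then $p_\chi$, $S$ and $P_2$ refer to those rounds only. We also put
$$
M_\chi(\psi)=\sum_{i\text{ in round }j+1}\mathbb E[z_i^2\mid\psi,\chi],
$$
with $M_\chi=0$ if $j=r$. A *test family* assigns to each such $\chi$ a smooth function $\omega=\omega_\chi(\psi)$ that vanishes near the zeros of $p_\chi$. For the families used below, all integrals converge absolutely.

**Lemma 2.** *For $j=r$ or $j=r-1$, every test family satisfies*
$$
\Big|\sum_\chi\int\omega\,(P_2+M_\chi)\Big|^2\lesssim\frac GN\sum_\chi\int\frac{|\partial\omega|^2+N|\omega|^2}{p_\chi}.\tag{12}
$$
*For $j=r-2$, every test family satisfies*
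$$
\Big|\sum_\chi\int(\partial\omega)(P_2+2M_\chi)\Big|^2\lesssim\frac GN\sum_\chi\int\frac{|\partial^2\omega|^2+N|\partial\omega|^2+N^2|\omega|^2}{p_\chi}.\tag{13}
$$

*Proof.* Let $W$ be a smooth function of $\psi$ that depends on the complete record. Since $\partial(a\bar b)=0$, we have $\int a\bar b\,\partial W=0$. By (10) and the Schwarz inequality,
$$
\Big|\sum\int S_{\rm all}\,\partial W\Big|^2\lesssim\frac GN\sum\int\frac{|\partial W|^2}{p_{\rm all}},\tag{14}
$$
where the sums, $S_{\rm all}$ and $p_{\rm all}$ refer to complete records.

Let $p',S'$ be the likelihood and the sum of the $z_i$ for round $j+1$ alone, with $p'=1$ and $S'=0$ if $j=r$. For (12) take $W=\omega p'$, so that $\partial W=p'(\partial\omega+\omega S')$. Sum over round $j+1$ using (5). The integrand on the left of (14) becomes $S\,\partial\omega+\omega M_\chi$. That on the right is at most $(|\partial\omega|^2+N|\omega|^2)/p_\chi$. Finally, $\int S\,\partial\omega=\int\omega P_2$.

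For (13) let $p''$ be the likelihood of round $r$, and take
$$
W=p''\,\partial(\omega p')-\omega p'\,\partial p'' .
$$
Let $T'$ and $T''$ be the sums $\sum_{i<l}z_iz_l$ over rounds $r-1$ and $r$, respectively. Since $\partial^2x_i=0$,
$$
\partial W=p'p''\big[\partial^2\omega+2S'\partial\omega+2\omega(T'-T'')\big].
$$
Now sum over the last two rounds. Both $T'S_{\rm all}$ and $T''S_{\rm all}$ have mean zero, by (5) and independence within a round. The left integrand of (14) becomes $S\,\partial^2\omega+2M_\chi\,\partial\omega$, and $\int S\,\partial^2\omega=\int P_2\,\partial\omega$. On the right we use $\mathbb E|S'|^2\le N$ and $\mathbb E|T'|^2,\mathbb E|T''|^2\le N^2$. ∎

Inequality (13) does not involve the measurements of the last round. It thus detects a loss that the last round cannot repair.

**Lemma 3.** *Let $\beta$ be smooth on the Bloch sphere. If $\beta$ vanishes near $\varphi_i^\perp$, then*
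$$
\int z_i^2\,\bar\partial^2\beta=2\int\beta .\tag{15}
$$
*Without any such condition, for $j<r$,*
$$
\int M_\chi\,\bar\partial^2\beta=-2n_{j+1}\int\beta+2\sum_{i\text{ in round }j+1}\int\beta(\varphi^\perp)\,\mu_i(d\varphi).\tag{16}
$$

*Proof.* Equation (15) follows from $\bar\partial^2z^2=2$. For (16) we first show that, for each $\varphi$,
$$
\int xz^2\,\bar\partial^2\beta=\int(6x-4)\beta+\beta(\varphi^\perp).
$$
Neither side changes if $\beta$ is averaged over rotations about $\vec\varphi$. We may therefore take $\beta=\gamma(x)$ with $\gamma$ smooth on $[0,1]$. Then $\bar\partial^2\beta=\gamma''x^2\bar z^2$, and the left side equals $\int_0^1\gamma''x(1-x)^2dx$. Two integrations by parts give the right side. Now integrate against $2\mu_i(d\varphi)$, use $\int x\,\mu_i(d\varphi)=1/2$, and sum over $i$. ∎

We also need to know where a likelihood varies slowly. For any list of outcomes put
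$$
R=\sum_i|z_i|^2+\Big|\sum_iz_i\Big|^2 .
$$
By (5), $n$ outcomes obtained from the state $\psi$ have $\mathbb ER(\psi)\le2n$.

**Lemma 4.** *There is an absolute constant $\kappa>0$ with the following property. Suppose that a list of at most $\Lambda$ outcomes has $R(\psi)\le\Lambda$, where $\Lambda\ge1$. If $d(\psi,\psi')\le\kappa\Lambda^{-1/2}$, then $p(\psi)/2\le p(\psi')\le2p(\psi)$ and $R(\psi')\le4\Lambda$.*

*Proof.* Up to a phase, $\psi'=\psi_u$ with $|u|\le2\kappa\Lambda^{-1/2}$, so $|z_iu|\le2\kappa$. By (6),
$$
\ln\frac{p(\psi')}{p(\psi)}=2\,\mathrm{Re}(uS)+O(|u|^2\Lambda)=O(\kappa).
$$
Each $z_i$ changes by $O(|u|(1+|z_i|^2))$, so $\sqrt R$ changes by $O(\kappa\sqrt\Lambda)$. Take $\kappa$ small. ∎

### B. The cost of a zero

For a copy $i$ in round $j$ define
$$
\sigma_i=\sum_\chi\int p_\chi(\varphi^\perp)\,\mathbf 1\big[R_\chi(\varphi^\perp)\le16N\big]\,\mu_i(d\varphi),
$$
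where $\chi$ runs over the records of the first $j-1$ rounds. This number is large when copy $i$ places its zero where the state is still likely to be. In the first round, $\sigma_i=1$.

**Lemma 5.** *(a) We have $\sum_{i=1}^N\sigma_i\lesssim G$. In particular, $n_1\lesssim G$.*

*(b) If $r\ge2$ and $\nu_{r-1}\le N^{0.95}$, then $n_1\ln N\lesssim G$.*

For $r=1$, part (a) gives $g_1\gtrsim N^{-2}$.

*Proof.* Both parts follow from one construction. Let $\chi$ run over the records of the first $j$ rounds and $i$ over a set $J$ of copies, with these parameters:

| Part | $j$ | $J$ | $\Lambda$ | $x_+$ | $x_-$ |
|---|---|---|---|---|---|
| (a) | $r$ | all copies | $40N$ | $\kappa^2/(10\Lambda)$ | $x_+/8$ |
| (b) | $r-1$ | round 1 | $4\nu_{r-1}$ | $N^{-0.96}$ | $1/N$ |

In both cases $x_+\le\kappa^2/(10\Lambda)$ and $x_-\gtrsim1/N$. Put $L=\ln(x_+/x_-)$. Write $\chi\setminus i$ for the record with outcome $i$ deleted, and define
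$$
w_i=p_{\chi\setminus i}(\varphi_i^\perp)\,\mathbf 1\big[R_{\chi\setminus i}(\varphi_i^\perp)\le\Lambda\big],\qquad w=\sum_\chi\sum_{i\in J}w_i .
$$

We first show that $w\ge\sum_{i\in J}\sigma_i$. Fix $\varphi_i$ and the rounds before that of copy $i$. The remaining factors of $p_{\chi\setminus i}(\varphi_i^\perp)$ form a probability distribution. It is the law of the remaining outcomes when the scheme is continued on the state $\varphi_i^\perp$.

In case (a), these outcomes have $R\le4N$ with probability at least $1/2$. If the earlier rounds have $R\le16N$, the combined list then has $R\le40N$. In case (b) there are no earlier rounds, and $R\le\Lambda$ with probability at least $1/2$. Since $\varphi_i$ is integrated against $2\mu_i$, in both cases $\sum_\chi w_i\ge\sigma_i$.

It remains to show that $Lw\lesssim G$. Take a smooth function $0\le\eta\le1$ supported in $[x_-,x_+]$, equal to one on $[2x_-,x_+/2]$, with $|\eta'(x)|\lesssim1/x$. Put
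$$
\gamma(x)=\int_x^1(y-x)\frac{\eta(y)}y\,dy,\qquad
\omega=\sum_{i\in J}w_i\,\bar\partial^2\gamma(x_i)=\sum_{i\in J}w_i\,\eta(x_i)\,x_i\bar z_i^2 .
$$
The function $\gamma$ satisfies $0\le\gamma\le x_+$ and vanishes for $x\ge x_+$.

The cap $\{x_i\le x_+\}$ is centered at $\varphi_i^\perp$ and has radius at most $\frac12\kappa\Lambda^{-1/2}$. By Lemma 4, the caps with $w_i>0$ are disjoint and contain no other zero of $p_\chi$. On such a cap,
$$
p_\chi\ge w_ix_i/2,\qquad|\omega|\le w_i,\qquad|\partial\omega|\lesssim w_ix_i^{-1/2}.
$$
Thus $\omega$ is a test family, and
$$
\sum_\chi\int\frac{|\partial\omega|^2+N|\omega|^2}{p_\chi}\lesssim w\int_{x_-}^{x_+}\Big(\frac1x+N\Big)\frac{dx}x\lesssim NLw .
$$

Next we pair $\bar\partial^2\gamma(x_i)$ with the terms of $P_2+M_\chi$. The term $z_i^2$ gives $\int_0^1\eta(x)(1-x)^2dx/x\gtrsim L$. Every other $z_l^2$ gives a nonnegative number, by (15). The term $M_\chi$ gives at least $-2Nx_+^2=o(1)$, by (16) and $\gamma\ge0$. Hence (12) yields $(Lw)^2\lesssim GLw$. ∎

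### C. The cost of the last two rounds

**Lemma 6.** *Assume $G\le N^{0.7}$. Then*
$$
N^2\lesssim G\,\nu_{r-1}^2\qquad(r\ge2),\tag{17}
$$
$$
\nu_{r-1}^2\lesssim GN\,\nu_{r-2}^3\qquad(r\ge3).\tag{18}
$$

*Proof.* Let $\chi$ run over the records of the first $j$ rounds, where $j=r-1$ for (17) and $j=r-2$ for (18). Put $\nu=\nu_j$ and $\delta=\kappa(4\nu)^{-1/2}$.

Take a smooth, nonnegative, rotation-invariant kernel on the Bloch sphere with mass one and range $\delta$, whose derivatives of order $k\le5$ are $O(\delta^{-2-k})$. Let $\beta_\chi$ be its convolution with $p_\chi\mathbf 1[R_\chi\le4\nu]$. By Markov's inequality,
$$
I:=\sum_\chi\int\beta_\chi\in[1/2,1].
$$
By Lemma 4, $R_\chi\le16\nu$ on the support of $\beta_\chi$. The same lemma shows that the derivatives of $\beta_\chi$ of order $0\le k\le5$ are $O(\nu^{k/2}p_\chi)$.

For (17), use (12) with $\omega=\bar\partial^2\beta_\chi$. By Lemma 3,
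$$
\sum_\chi\int\omega(P_2+M_\chi)=2(\nu-n_r)I+O\Big(\sum_i\sigma_i\Big).
$$
The error is $O(G)$ by Lemma 5, and the right side of (12) is $O(G\nu^2)$. Since $N=n_r+\nu$, we obtain $N\lesssim G+\sqrt G\,\nu$. This implies (17), because $G=o(N)$.

For (18), use (13) with $\omega=\bar\partial^3\beta_\chi$. By (8), $\partial\omega=\bar\partial^2\tilde\beta_\chi$ with $\tilde\beta_\chi=(\partial\bar\partial+6)\beta_\chi$. Here $\int\tilde\beta_\chi=6\int\beta_\chi$ and $|\tilde\beta_\chi|\lesssim\nu p_\chi$. Lemmas 3 and 5 give
$$
\sum_\chi\int(\partial\omega)(P_2+2M_\chi)=12(\nu-2n_{r-1})I+O(\nu G).
$$
The right side of (13) is $O(GN\nu^3)$. Therefore $\nu_{r-1}\lesssim\nu G+\sqrt{GN}\,\nu^{3/2}$. The second term dominates because $G\le N$. ∎

### D. The lower bounds

We may assume $G\le N^{0.7}$, since otherwise there is nothing to prove.

*Two rounds.* Lemma 5(a) gives $n_1\lesssim N^{0.7}$, so Lemma 5(b) applies. Together with (17) it gives
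$$
\frac N{\sqrt G}\lesssim n_1\lesssim\frac G{\ln N}.
$$
Hence $G\gtrsim(N\ln N)^{2/3}$. If $G=O(\Gamma_2)$, the two bounds on $n_1$ have the same order, which is that in (1).

*Three rounds.* We may assume $G\le N^{0.21}$. By (18) and $n_1\lesssim G$, we have $\nu_2\lesssim G^2\sqrt N\le N^{0.92}$, so Lemma 5(b) applies again. Thus
$$
\frac{N^2}G\lesssim\nu_2^2\lesssim GNn_1^3\lesssim\frac{G^4N}{(\ln N)^3},
$$
and $G^5\gtrsim N(\ln N)^3$. If $G=O(\Gamma_3)$, all four members have the same order, which gives (1).

*Four or more rounds.* Combining (17) and (18) gives
$$
N\lesssim G^2\nu_{r-2}^3 .\tag{19}
$$
A small gap therefore requires many copies in the first $r-2$ rounds. However, the rounds cannot grow too quickly. This follows from the next lemma, proved in Appendix B.

**Lemma 7.** *Suppose $1\le j<r$ and $\nu_j\le\ln N$. Every copy $i$ in round $j+1$ has $\sigma_i\ge\exp(-C\nu_j^2)$. For $j=1$, it has $\sigma_i\ge\exp(-C\nu_1)$. The constant $C$ depends only on $r$.*

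Suppose that $G\le\epsilon\ln^{(r-3)}N$. We claim that, for small $\epsilon$,
$$
\nu_j\le\exp^{(j-1)}(C_jG),\qquad1\le j\le r-2,
$$
where $\exp^{(k)}$ is the iterated exponential and the $C_j$ do not depend on $\epsilon$. The case $j=1$ is Lemma 5(a).

If the claim holds for some $j\le r-3$ and $C_j\epsilon\le1$, then $\nu_j\le\ln N$. Lemmas 5(a) and 7 give $n_2\lesssim Ge^{C\nu_1}$ if $j=1$, and $n_{j+1}\lesssim Ge^{C\nu_j^2}$ if $j\ge2$. Since $G\ge1$, fixed powers and multiples of $\exp^{(k)}(CG)$, with $k\ge1$, can be absorbed by increasing $C$. This proves the claim for $j+1$.

In the same way, $\nu_{r-2}^4\le\exp^{(r-3)}(C'G)\le N$ when $C'\epsilon\le1$. Then (19) gives $N\lesssim(\ln N)^2N^{3/4}$, which is false for large $N$. Hence $G\gtrsim\ln^{(r-3)}N$. Together with Appendix A, this proves the Theorem. ∎

## V. Conclusions

For a qubit pure state with isotropic prior, we have found the order of the gap between collective and local fidelities for every fixed number $r\ge2$ of rounds of predetermined sizes. Classical communication does not affect the leading term of the optimal infidelity, but each additional use of it lowers the order of the gap. Up to logarithms, two, three and four rounds give $N^{-7/3}$, $N^{-14/5}$ and $N^{-3}$. After that, each round replaces the remaining logarithmic factor by its logarithm.

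Two effects compete. Early measurements may place a zero of the likelihood near the true state, which favors short initial rounds. Late measurements are biased by the error of the estimate that orients them, which favors long ones. General single-copy POVMs improve on von Neumann measurements by at most a constant factor.

We have not determined the leading constants. Nor have we treated round sizes that depend on the outcomes, repeated measurements on one copy, equatorial priors or higher dimensions.

## Appendix A

Here we prove $G\lesssim\Gamma_r$ for the schemes of Sec. III B. By (9), it suffices to show that $X=Na+bS$ satisfies $\mathbb E|X|^2\lesssim\Gamma_r/N$.

We repeatedly use Hoeffding's inequality [17], conditionally on $\psi$ and the earlier rounds. It states that a sum of $n$ independent real variables, each confined to an interval of length $h$, deviates from its mean by more than $\tau$ with probability at most $2e^{-2\tau^2/(nh^2)}$.

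**1. Preliminaries.** Fix a small absolute constant $\epsilon_0$. The definitions of the estimates give
$$
\Pr\big[d(m_j,\psi)>\tau\mid\psi,\text{earlier rounds}\big]\le Ce^{-cn_j\tau^2}.\tag{A1}
$$
For $j\le s$ this always holds. For $j>s$ it holds when $d(m_{j-1},\psi)\le\epsilon_0$.

Let $\mathcal G$ be the event that $d(m_j,\psi)\le\epsilon_0$ for all $s\le j\le r$. For large $K$ its complement has probability $O(N^{-12})$. On $\mathcal G$, for $i\notin\mathcal R$, the values of $z_i$ at $\psi$, $m_{r-1}$ and $m_r$ are bounded by a constant.

Events of probability $O(N^{-12})$ can be discarded. Indeed, by (4) the posterior density before copy $i$ is at most $i$. Hence
$$
\mathbb E|z_i|^3\le2i\int_0^1x^{-1/2}(1-x)^{3/2}dx\le4N,
$$
and $(\mathbb E|X|^3)^{1/3}\lesssim N^{4/3}$. By Hölder's inequality, such an event contributes $O(N^{-4/3})$ to $\mathbb E|X|^2$.

Write $\|Z\|_q=(\mathbb E|Z|^q\mathbf 1_{\mathcal G})^{1/q}$. Write $Z\prec h$ if $\|Z\|_q\le C_qh$ for every finite $q$; such bounds can be multiplied. Since $|X|$ does not depend on the phases of $\psi$ and $m_r$, we choose them so that
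$$
\psi=(m_{r-1})_u,\qquad m_r=\psi_v .
$$
Put $n=n_{r-1}$. By (A1), $u\prec n^{-1/2}$ and $v\prec N^{-1/2}$. Finally, define
$$
H=\frac Nn+\frac1{\sqrt N}\sum_{j=s+1}^{r-1}\frac{n_j}{n_{j-1}^{3/2}}\ \ge1 .
$$

**2. Equatorial rounds.** Consider such a round $j$, and temporarily write $\psi=(m_{j-1})_{u'}$. The six outcomes of a triple have $\zeta$ equal to the sixth roots of unity. By (6), the mean of $z^k$ over a triple is the average over these roots of
$$
\frac{(\zeta-\bar u')^k(1+\zeta u')^{1-k}(1+\bar u'/\zeta)}{1+|u'|^2}.
$$
A Taylor term of degree $l$ in $u',\bar u'$ carries a power of $\zeta$ between $k-l$ and $k+l$. For $k=2,3$ and $l<k$, this power lies between 1 and 5 and averages to zero. The mean is therefore $O(|u'|^k)$.

The contribution of round $j$ to $P_k$, for $k=2,3$, is thus $\prec n_jn_{j-1}^{-k/2}+\sqrt{n_j}$. Its contribution to $P_1$ is $\prec\sqrt{n_j}$. Evaluating at $m_{r-1}$ instead of $\psi$ changes each sum by $O(n|u|)\prec\sqrt n$. With our round sizes,
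$$
\tilde P_1\prec\sqrt n,\qquad\tilde P_3\prec H\sqrt N,\qquad|\tilde P_2|+|\tilde P_3|\prec N^{3/4}.\tag{A2}
$$
For $r=2$ these sums vanish.

By Markov's inequality with $q=48$, we may add to $\mathcal G$ the conditions $|\tilde P_2|,|\tilde P_3|\le\ell/2$. Then $Q_3=-2\tilde P_3$ on $\mathcal G$, and the tilt satisfies $t\prec H/\sqrt N$.

**3. Correcting round.** With $\zeta=z(m_{r-1})$ bounded, (6) gives
$$
z^2=\zeta^2-2\bar u\zeta-2u\zeta^3+O(|u|^2).
$$
Summing over $\mathcal E$, we get
$$
\sum_{i\in\mathcal E}z_i^2=\tilde P_2-2u\tilde P_3+O\big(|u\tilde P_1|+n|u|^2\big),
$$
and the error is $\prec1$.

For an axis $(\theta,t)$, the probabilities in the state $\psi$ are those in the state $m_{r-1}$ multiplied by $1+u\zeta+\bar u\bar\zeta+O(|u|^2)$. The conditional mean of $z^2$ is therefore
$$
e^{2i\theta}-u\,te^{3i\theta}+\bar u\,te^{i\theta}+O(|u|^2).
$$
Over the last round this sums to $Q_2-uQ_3+O(N|u|^2)$. The term $-uQ_3$ cancels $-2u\tilde P_3$, which is the purpose of the tilt.

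Since $\zeta^2=e^{2i\theta}(1+t\xi)$, the two possible values of $z^2$ differ by $O(t+|u|)$. The fluctuation of $\sum z_i^2$ over the last round is thus $\prec H+\sqrt{N/n}\lesssim H$. Similarly, $\sum z_i^3$ over that round has conditional mean $Q_3+O(N|u|)$ and fluctuation $\prec\sqrt N$.

Put $P_k^*=\sum_{i\notin\mathcal R}z_i^k$ and $\Delta=Q_2+\tilde P_2+Y$. We have shown that
$$
P_1^*\prec\sqrt N,\qquad P_2^*+Y-\Delta\prec H,\qquad P_3^*\prec H\sqrt N .\tag{A3}
$$

**4. The guess.** By (11), $m^\perp$ is obtained by normalizing
$$
(1-vA/N)\,\psi^\perp-(\bar v+A/N)\,\psi,
$$
a vector of length at least one. Hence
$$
|X|\le\Big|\sum_iD_i\Big|+\frac{|vSA|}N,\qquad D_i=z_i-\bar v-\hat z_i .\tag{A4}
$$
If $|z_iv|\le1/4$ and $\hat z_i$ is not truncated, then
$$
D_i=\frac{vz_i(z_i-\bar v)}{1+z_iv}.\tag{A5}
$$
On $\mathcal G$ this applies to every $i\notin\mathcal R$, so
$$
\sum_{i\notin\mathcal R}D_i=vP_2^*-|v|^2P_1^*-v^2P_3^*+O(N|v|^3).
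$$
By (A3),
$$
\sum_{i\notin\mathcal R}D_i+v(Y-\Delta)\prec H/\sqrt N .\tag{A6}
$$

**5. Random rounds.** The axes have density at most 2 relative to the uniform one. Thus, for $i\in\mathcal R$ and conditionally on $\psi$ and all earlier outcomes,
$$
\Pr[|z_i|>\tau]\le2(1+\tau^2)^{-2}.\tag{A7}
$$
Put
$$
V=1+\sqrt N|v|,\qquad B_i=(1+|z_i|)\min\Big\{1,\frac{1+|z_i|^2}N\Big\},\qquad Z_i=z_i^2\,\mathbf 1\big[|z_i|\le\sqrt N\big].
$$
On $\mathcal G$ we have
$$
|D_i-vZ_i|\lesssim V^3B_i .\tag{A8}
$$
To see this, suppose first that $|z_i|\le\sqrt N/(4V)$. Then (A5) applies, and the difference is $O(|v|^2(|z_i|+|z_i|^3))$. Otherwise both terms on the left are $O(V|z_i|)$, while $B_i\ge|z_i|/(16V^2)$.

By (A7), the conditional means of $B_i$ and $B_i^2$ are $O(1/N)$. In a random round $j\ge2$ with $d(m_{j-1},\psi)\le\epsilon_0$, the band stays away from $\pm\vec\psi$. There $z_i$ is bounded and $B_i\lesssim1/N$. Using (A1), we find
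$$
N\,\mathbb E\Big(\sum_{i\in\mathcal R}B_i\Big)^2\lesssim n_1+\sum_{j=2}^sn_je^{-c\epsilon_0^2n_{j-1}}+\frac{\nu_s^2}N\lesssim n_1 .\tag{A9}
$$
In the last step we took $K$ so large that $c\epsilon_0^2K\ge1$, which makes each term of the middle sum $O(1)$.

By (A1), all moments of $V\mathbf 1_{\mathcal G}$ remain bounded when we condition on $\psi$ and the first $r-1$ rounds.

*Case $r\le3$.* Here $Y=0$, and $\Delta=0$ on $\mathcal G$. For fixed $\psi$ with a fixed phase, the $Z_i$ are independent and have mean zero by rotational symmetry. By (A7), $\mathbb E|Z_i|^2\lesssim\ln N$. Hence $\|v\sum_{\mathcal R}Z_i\|_2^2\lesssim n_1\ln N/N$. With (A6), (A8) and (A9), this gives
$$
N\Big\|\sum_iD_i\Big\|_2^2\lesssim H^2+n_1\ln N .\tag{A10}
$$

*Case $r\ge4$.* Put $U=1+\sqrt N|u|$. Since $n\ge N/2$, all moments of $U\mathbf 1_{\mathcal G}$ are bounded conditionally on $\psi$ and the random rounds. On $\mathcal G$,
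$$
|Z_i-y_i|\lesssim U^3\sqrt N\,B_i .
$$
Indeed, if $|z_i|\le c_1\sqrt N/U$ with $c_1$ a small constant, neither term is truncated, and (6) bounds the difference by $O(|u|(1+|z_i|^3))$. Otherwise the difference is at most $2N$, while $B_i\gtrsim\sqrt N/U^3$. By (A8) and (A9), it follows that
$$
N\Big\|\sum_{i\in\mathcal R}D_i-vY\Big\|_2^2\lesssim n_1 .
$$

It remains to bound $\Delta$. On $\mathcal G$, $\Delta\ne0$ requires $|Y|>3\ell/2$. Each $|y_i|$ is at most $\ell/2$, and those not exceeding $N^{0.9}$ add up to at most $\ell/2$, because $\nu_s\lesssim\ln N$. At least two copies of $\mathcal R$ must then have $|z_i(m_{r-1})|>N^{0.45}$. Unless $|u|>N^{-0.48}$, both have $|z_i|>N^{0.45}/3$, by (6).

By (A1) and (A7), the probability that $\mathcal G$ holds and $\Delta\ne0$ is thus $O(N^{-3})$. Since $|\Delta|\le\nu_sN$ on $\mathcal G$, we get $\|\Delta\|_2\lesssim1$ and $N\|v\Delta\|_2^2\lesssim1$. Together with (A6), this gives
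$$
N\Big\|\sum_iD_i\Big\|_2^2\lesssim H^2+n_1 .\tag{A11}
$$

**6. The last term of (A4).** By (A3) and (A7), $\|S\|_3\lesssim\sqrt N+\nu_s$. The two cases used for (A8) show that, for $i\in\mathcal R$,
$$
|\hat z_i|\lesssim V\min\{1+|z_i|,\sqrt N\}.
$$
Let $\Sigma$ be the sum of these minima. They have bounded conditional means, and $e^y\le1+2y$ on $[0,1]$. Hence $\mathbb Ee^{\Sigma/\sqrt N}\le e^{C\nu_s/\sqrt N}$, which gives $\Sigma\prec\sqrt N+\nu_s$.

The other copies contribute $P_1^*+O(N|v|)$ to $A$, so $A\prec\sqrt N+\nu_s$. By Hölder's inequality and our choice of sizes,
$$
N\Big\|\frac{vSA}N\Big\|_2^2\lesssim1+\frac{\nu_s^4}{N^2}\lesssim n_1 .
$$

Combining this with (9), (A4), (A10) and (A11), we obtain
$$
G\lesssim\begin{cases}
n_1\ln N+N^2/n_1^2,&r=2,\\[2pt]
n_1\ln N+N^2/n_2^2+n_2^2/(Nn_1^3),&r=3,\\[2pt]
n_1,&r\ge4,
\end{cases}
$$
where we used that $H=O(1)$ for $r\ge4$. With the sizes of Sec. III B, each term is $O(\Gamma_r)$. ∎

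## Appendix B

Here we prove Lemma 7. We select records whose outcomes all lie in one hemisphere. The likelihood of such a record is not too small on that hemisphere, and the next POVM cannot keep its zeros away from it. Throughout we use Bloch vectors and angular radii on the Bloch sphere.

Put $\rho_0=1$ and $\rho_k=c_0\rho_{k-1}/n_k^2$, with $c_0\le1/2$ a small absolute constant. To each selected record of $k$ rounds we attach a cap of radius $\rho_k$. We start with the empty record and an arbitrary cap.

Given a selected record of $k-1$ rounds, define for each copy $l$ of round $k$
$$
h_l(\vec e)=\int|\vec\varphi\cdot\vec e|\,\mu_l(d\varphi).
$$
Let $\vec e$ be uniform in the cap of radius $\rho_{k-1}/2$ concentric with the current one. For every $\vec\varphi$, we have $\Pr[|\vec\varphi\cdot\vec e|\le\tau]\lesssim\tau/\rho_{k-1}$. By Jensen's inequality, the mean of $h_l^{-1/2}$ is $O(\rho_{k-1}^{-1/2})$. We can therefore fix $\vec e$ so that
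$$
\sum_lh_l^{-1/2}\lesssim n_k\rho_{k-1}^{-1/2}.
$$
By continuity, $\vec e$ can be taken from a countable dense set, so the choice can be made measurably. For small $c_0$, this bound and the inequality of arithmetic and geometric means give
$$
h_l\ge8\rho_k,\qquad\prod_lh_l\ge(c\rho_{k-1})^{n_k}.\tag{B1}
$$

Select those continuations of the record in which $\vec\varphi_l\cdot\vec e\ge h_l/4$ for every $l$. Since $\mu_l$ has mean zero, the positive part of $\vec\varphi\cdot\vec e$ has mean $h_l/2$. The selected outcomes of copy $l$ thus have $\mu_l$-measure at least $h_l/4$.

The new cap has center $\vec e$ and radius $\rho_k$. It lies inside the previous one, and each of its points $\vec e\,'$ satisfies $\vec\varphi_l\cdot\vec e\,'\ge h_l/8$.

Now take a selected record $\chi$ of $j$ rounds, with cap centered at $\vec e$, and a copy $i$ of round $j+1$. The Bloch vector $\vec n=-\vec\varphi$ of its zero has mean zero under $\mu_i$. Hence $\vec n\cdot\vec e\ge-\sin\rho_j$ with $\mu_i$-probability at least $(\sin\rho_j)/2$.

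For such $\vec n$, the cap contains a point $\vec e\,'$ with $\vec n\cdot\vec e\,'\ge0$. Since the caps are nested, every outcome $l$ in $\chi$ then satisfies
$$
x_l(\varphi^\perp)=\frac{|\vec\varphi_l+\vec n|^2}4\ge\frac{[(\vec\varphi_l+\vec n)\cdot\vec e\,']^2}4\ge\frac{h_l^2}{256}\ge\frac{\rho_j^2}4 .
$$
We have $\rho_j\ge(c_0/\nu_j^2)^j$ and $\nu_j\le\ln N$. Therefore $R_\chi(\varphi^\perp)\le8\nu_j^2/\rho_j^2\le16N$ for large $N$, and the indicator in the definition of $\sigma_i$ equals one.

Finally, integrate over the selected records, from round $j$ back to round 1. Copy $l$ contributes a factor of at least $2(h_l/4)(h_l^2/256)$. By (B1),
$$
\sigma_i\ge c\,\rho_j\prod_{k=1}^j(c\rho_{k-1})^{3n_k}.
$$
For $j=1$ this is at least $e^{-Cn_1}$, because $\rho_0=1$. In general it is at least $e^{-C\nu_j\ln(2\nu_j)}\ge e^{-C\nu_j^2}$. ∎
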